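\documentclass[12pt]{article}
\usepackage[hscale=0.84,vscale=0.86,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\vt}[1]{\mathbf{#1}}
\newcommand{\bA}{\bar{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\he}{H}

\title{The Whitest Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by Yang's notion of a ``white'' code, the whiteness factor of an
$[n,k]$ linear code over $\F_q$ is defined as the largest ratio, over all
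nonzero weights, of the number of codewords to its binomial value. The
classical averaging argument gives a code with factor less than $n$. It is
shown that, for fixed $q$ and rates bounded away from $0$ and $1$, the
smallest factor is $1+e^{-\Theta(n)}$: for large $n$, some linear code has
factor at most $1+e^{-cn}$, and every linear code has factor greater than
$1+q^{-k/2}$. The existence proof forces linearly many entries of the weight
distribution below their means at the same time. It rests on a comparison of
suitably filtered codeword counts with independent Poisson variables, for
moments of order up to a small constant times $n$. In the same range of rates,
the coefficient $2n$ in Yang's universal packing bound is reduced to
$1/2+e^{-cn}$, and the constant $1/2$ is shown to be the best possible.
\end{abstract}

\section{Introduction}

Many theorems of coding theory are proved first for a random linear code and
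only afterwards for a single code. The second step usually goes through the
weight distribution. If a code has not many more codewords of each weight than
the ensemble has on average, then it inherits the union bounds of the
ensemble, for all channels at once.

Let $C$ be an $[n,k]$ linear code over the finite field $\F_q$, and let
$A_i(C)$ be the number of its codewords of Hamming weight $i$. We write
\[
v_i:=\binom{n}{i}(q-1)^i,\qquad \bA_i:=q^{k-n}v_i
\]
for the size of the sphere of radius $i$ and for the \emph{binomial value} of
$A_i$. Markov's inequality and a union bound give a code with
\begin{equation}\label{eq:classical}
A_i(C)<n\bA_i\qquad(1\le i\le n).
\end{equation}
Statements of this kind are classical (see e.g.,
\cite{Gallager,BargForney}), and this one is \cite[Proposition~2.1]{Yang}.
Yang calls a code ``white'' if $A_i(C)\approx\bA_i$ for all $i\ge1$, and he
deduces from \eqref{eq:classical} that one code can almost pack a set of any
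shape. His entropy distance, the minimum of $\log_q v_{\wt(\vt x)}$ over the
nonzero codewords $\vt x$, is proposed as a tractable substitute for
whiteness.

How white can a linear code be? At rates bounded away from $0$ and $1$,
Chebyshev's inequality replaces the factor $n$ in \eqref{eq:classical} by a
constant, an observation that we regard as folklore. The difficulty in going
further lies near the Gilbert-Varshamov (GV) distance, where the relative
fluctuations of $A_i$ are largest. Binomial approximations based on the dual
distance (see e.g., \cite{KrasikovLitsyn,Bazzi}) are effective near the middle
weights or in additive error. Near the GV distance, Hao, Huang, Livshyts, and
Tikhomirov \cite{Hao} compared moments up to order $c\sqrt n$ with those of an
independent model, and improved the GV bound for linear codes by a factor of
order $\sqrt n$. Yuan and Zhu \cite{YuanZhu} and, for $q=2$, Saglam
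\cite{Saglam} recently reached a factor of order $n$, which was known before
for nonlinear codes \cite{JiangVardy} and for certain double circulant codes
\cite{GaboritZemor}. These improvements make one count vanish. For a count
with exponentially large mean, Linial and Mosheiff \cite{LinialMosheiff} found
that, in the binary case, the central moments cease to be Gaussian after a
constant order.

This paper answers the question up to the constant in an exponent. For fixed
$q$ and $\eps>0$ there is $c>0$ such that, for large $n$ and
$\eps n\le k\le(1-\eps)n$,
\begin{equation}\label{eq:main}
1+q^{-k/2}\;<\;\min_C\,\max_{1\le i\le n}\frac{A_i(C)}{\bA_i}\;\le\;1+e^{-cn},
\end{equation}
where the minimum is over all $[n,k]$ linear codes. The main work is in the
upper bound, which is proved by the probabilistic method.

Section~\ref{sec:def} defines the whiteness factor and states the two
propositions on which the upper bound rests. Section~\ref{sec:codes} proves
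\eqref{eq:main}. Section~\ref{sec:packing} finds the best constant for
universal packing and draws two further consequences.
Section~\ref{sec:conclusion} lists what remains open.

Throughout, $q$ and $\eps\in(0,1/2]$ are fixed. Except in
Example~\ref{ex}, we assume that
\begin{equation}\label{eq:range}
\eps n\le k\le(1-\eps)n\quad\text{and}\quad
\text{$n$ is sufficiently large in terms of $q$ and $\eps$.}
\end{equation}
We put $K:=q^k$ and $Q:=q^{n-k}$. A \emph{monomial map} permutes the
coordinates and multiplies them by nonzero scalars. A function on $\F_q^n$ is
\emph{radial} if it depends only on the weight. With $\he_q$ the $q$-ary
entropy function, we use the standard bounds
\begin{equation}\label{eq:entropy}
(n+1)^{-1}q^{n\he_q(i/n)}\le v_i\le q^{n\he_q(i/n)}.
\end{equation}
The upper bound also holds for $v_0+\dots+v_i$ if $i\le(1-1/q)n$. The inverse
$\he_q^{-1}$ takes values in $[0,1-1/q]$.

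Fix a nontrivial additive character $\chi$ of $\F_q$. The Fourier transform of
$\phi:\F_q^n\to\mathbb C$ is normalized so that
\begin{equation}\label{eq:fourier}
\hat\phi(\vt u):=\frac1Q\sum_{\vt x}\phi(\vt x)\chi(\vt u\cdot\vt x),\qquad
\phi(\vt x)=\frac1K\sum_{\vt u}\hat\phi(\vt u)\chi(-\vt u\cdot\vt x),
\end{equation}
and $\|\phi\|^2:=Q^{-1}\sum|\phi|^2=K^{-1}\sum|\hat\phi|^2$. For a complex
polynomial $P=\sum_\beta p_\beta z^\beta$ in several variables, we put
\[
\|P\|_*:=\sum_\beta|p_\beta|\sqrt{\beta!},\qquad \beta!:=\prod_j\beta_j!.
\]

\section{Motivation and Definition}\label{sec:def}

\begin{definition}
The \emph{whiteness factor} of an $[n,k]$ linear code $C$ is
\[
\omega(C):=\max_{1\le i\le n}A_i(C)/\bA_i .
\]
\end{definition}

Up to normalization, this is the penalty in the error bound of Shulman and
Feder \cite{ShulmanFeder}. If $f$ is a uniformly random monomial map and
$\vt x$ has weight $i\ge1$, then
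\begin{equation}\label{eq:universal}
\Pr\{f(\vt x)\in C\}=A_i(C)/v_i\le\omega(C)/Q.
\end{equation}
So $\omega(C)$ measures how well the equivalence class of one code imitates
the whole ensemble.

Let us first explain the plan informally. In a random code, $A_i$ has standard
deviation of order $\bA_i^{1/2}$. To get $\omega(C)\le1+e^{-cn}$, we must
therefore control the sign of $A_i-\bA_i$ for linearly many $i$. We expect
this to have exponentially small probability, so the joint law of these counts
is needed with exponential accuracy. Their own high moments are spoiled by the
rare codes whose dual has small entropy distance. We remove the effect of such
codes by deleting a few Fourier coefficients.

Define
\[
\alpha:=\he_q^{-1}(\eps/10),\qquad
\gamma:=\min\Big\{\frac{\eps}{50},\frac{\alpha^2}{10\ln q}\Big\},\qquad
\Sigma:=\{\vt u: v_{\wt(\vt u)}\le K^{1/10}\}.
\]
Then $\gamma\le1/100$, $\vt 0\in\Sigma$, and $|\Sigma|\le(n+1)K^{1/10}$. Let
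$\phi^\circ$ be the function whose Fourier transform is $0$ on $\Sigma$ and
$\hat\phi$ elsewhere. If $\phi$ is radial or real, then so is $\phi^\circ$.

Let $\vt G$ be a uniformly random $k\times n$ matrix over $\F_q$ with row
space $C$, and put
\begin{equation}\label{eq:X}
X(\phi):=\sum_{\vt a\in\F_q^k}\phi(\vt a\vt G)
=\sum_{\vt u\in C^\perp}\hat\phi(\vt u),
\end{equation}
the second form following from \eqref{eq:fourier}. Let $\Ev_0$ be the event
that $\vt G$ has rank $k$ and $C^\perp\cap\Sigma=\{\vt0\}$. By the union
bound,
\begin{equation}\label{eq:E0}
\Pr(\Ev_0^c)\le Q^{-1}+|\Sigma|/K .
\end{equation}

We call a weight $i\ge1$ \emph{scarce} if $\bA_i\le K^\gamma$. Given disjoint
nonempty sets $I_0,\dots,I_m$ of scarce weights, define
\[
\lambda_j:=\frac1{q-1}\sum_{i\in I_j}\bA_i,\qquad
\phi_j(\vt x):=\frac{1\{\wt(\vt x)\in I_j\}}{(q-1)\sqrt{\lambda_j}},\qquad
\xi_j:=X(\phi_j^\circ).
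\]
On $\Ev_0$ we have $\xi_j=X(\phi_j)-\hat\phi_j(\vt0)$ by \eqref{eq:X}, that is,
\begin{equation}\label{eq:count}
\lambda_j+\sqrt{\lambda_j}\,\xi_j=\frac1{q-1}\sum_{i\in I_j}A_i(C),
\end{equation}
which is an integer. We compare $\xi=(\xi_0,\dots,\xi_m)$ with
$Z=(Z_0,\dots,Z_m)$, where $Z_j:=(N_j-\lambda_j)/\sqrt{\lambda_j}$ and the
$N_j$ are independent Poisson variables with means $\lambda_j$.

\begin{proposition}\label{pr:moments}
Assume \eqref{eq:range} and let $\lambda_*:=\min_j\lambda_j$. If
$\deg P\le t\le\gamma^2k/32$, then
\[
|\E P(\xi)-\E P(Z)|\le
K^{-\gamma^2/5}\Big(2e\sqrt{1+t/\lambda_*}\Big)^{t}\,\|P\|_* .
\]
\end{proposition}

The second proposition makes no reference to codes. It says that moments of
order $O(M)$ suffice to place $M$ variables in prescribed intervals. A loss of
a factor $\log M$ in this order would cost a factor $\log n$ in the exponent
of \eqref{eq:main}.

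\begin{proposition}\label{pr:box}
For every $L\ge1$ there are $\Lambda,M_0>0$ with the following property. Let
$M\ge M_0$, $m\le M$, $\lambda_0\le M$, and $\lambda_j\ge M/L$ for
$0\le j\le m$, and let $Z$ be as above. Let $\xi$ be any real random vector
such that
\begin{equation}\label{eq:hyp}
|\E P(\xi)-\E P(Z)|\le e^{-\Lambda M}\|P\|_*
\qquad\text{whenever $\deg P\le\Lambda M$.}
\end{equation}
Let $\Ev$ be an event of probability at least $1-e^{-\Lambda M}$ on which
$\lambda_0+\sqrt{\lambda_0}\,\xi_0$ is an integer. Then, with positive
probability, $\Ev$ occurs and
\begin{equation}\label{eq:box}
\lambda_0+\sqrt{\lambda_0}\,\xi_0=0,\qquad
-5\le\xi_j\le-1\quad(1\le j\le m).
\end{equation}
\end{proposition}

Both propositions are proved in Appendix~\ref{app:proofs}.

\section{Whiteness Factor of Linear Codes}\label{sec:codes}

Large entropy distance does not by itself make the whiteness factor small, as
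a familiar code shows.

\begin{example}\label{ex}
The binary simplex code of length $n=2^k-1$ has the largest possible entropy
distance. All its $n$ nonzero codewords have weight $(n+1)/2$, so
$\omega(C)\sim\sqrt{\pi n/2}$. In contrast, the binary even-weight code of
length $n\ge2$ has $A_i(C)=2\bA_i$ for even $i$, so $\omega(C)=2$.
\end{example}

Our first bound is the existence half of \eqref{eq:main}. It describes the
whole weight distribution.

\begin{theorem}\label{th:upper}
There is $\kappa=\kappa(q,\eps)>0$ such that, under \eqref{eq:range}, some
$[n,k]$ linear code $C$ satisfies the following for every $1\le i\le n$.
\begin{enumerate}
\item[(1)] If $\bA_i\le\kappa n$, then $A_i(C)=0$.
\item[(2)] If $\kappa n<\bA_i\le e^{\kappa n}$, then
$\bA_i-5\sqrt{q\bA_i}\le A_i(C)<\bA_i$.
\item[(3)] If $\bA_i>e^{\kappa n}$, then $|A_i(C)-\bA_i|\le\bA_i^{2/3}$.
\end{enumerate}
In particular, $\omega(C)\le1+e^{-\kappa n/3}$.
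\end{theorem}

\begin{proof}
We shall choose $\kappa$ so small that $e^{\kappa n}\le K^\gamma$. Let $I_0$
be the set of weights in case (1), and let $I_1,\dots,I_m$ be the singletons
formed by the weights in case (2). All these weights are scarce.

We first check the conditions on $m$ and $\lambda_j$. By \eqref{eq:entropy},
a scarce weight has $\he_q(i/n)\le1-\eps/2$, so $i/n$ is bounded away from
$1-1/q$. Since
\[
\bA_{i+1}/\bA_i=(q-1)(n-i)/(i+1),
\]
one step from a scarce weight toward $(1-1/q)n$ multiplies $\bA_i$ by at least
$1+c_1$, where $c_1=c_1(q,\eps)>0$. Summing two geometric series and counting
steps, we get
\[
\lambda_0\le M,\qquad m\le M,\qquad\text{where } M:=c_2\kappa n,
\]
and $c_2\ge1$ depends only on $q$ and $\eps$. Let $i+1$ be the smallest weight
with $\bA_{i+1}>\kappa n$. Then $v_{i+1}\ge Q$, so $i+1\ge\alpha n$ and
$\bA_i\ge\alpha\kappa n/q$. Hence every $\lambda_j$, including $\lambda_0$, is
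at least $M/L$ with $L:=c_2q^2/\alpha$.

Note that $L$ does not depend on $\kappa$. Take $\Lambda$ from
Proposition~\ref{pr:box}, and then fix $\kappa$ so small that also
\begin{equation}\label{eq:kappa}
\Lambda M\le\gamma^2k/32,\qquad
\big(2e^2\sqrt{1+\Lambda L}\,\big)^{\Lambda M}\le K^{\gamma^2/5}.
\end{equation}
This is possible because $k\ge\eps n$. Proposition~\ref{pr:moments} now gives
\eqref{eq:hyp}.

Let $\Ev$ be the event that $\Ev_0$ occurs and (3) holds for all $i$. To bound
its probability, suppose first that $\bA_i>K^\gamma$. The number $Y_i$ of
$\vt a$ with $\wt(\vt a\vt G)=i$ equals $A_i(C)$ on $\Ev_0$. It has mean
$(1-1/K)\bA_i$ and variance at most $(q-1)\bA_i$, since non-proportional
nonzero messages have independent codewords. Thus $\E(Y_i-\bA_i)^2\le q\bA_i$,
and
\[
\Pr\{|Y_i-\bA_i|>\bA_i^{2/3}\}\le qK^{-\gamma/3}.
\]
Suppose next that $e^{\kappa n}<\bA_i\le K^\gamma$, and let $\xi'$ be the
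variable attached to the single set $\{i\}$. For a fixed even $t\ge6/\kappa$,
Proposition~\ref{pr:moments} gives $\E\xi'^{\,t}=O(1)$. If $\Ev_0$ occurs and
(3) fails at $i$, then $|\xi'|>e^{\kappa n/6}/\sqrt q$ by \eqref{eq:count},
and this has probability $O(e^{-n})$. Adding these bounds to \eqref{eq:E0} and
using \eqref{eq:kappa}, we obtain
\[
\Pr(\Ev^c)\le K^{-\gamma/4}\le e^{-\Lambda M}.
\]

By Proposition~\ref{pr:box}, some matrix $\vt G$ in $\Ev$ satisfies
\eqref{eq:box}. Its row space has dimension $k$ and satisfies (3), and
\eqref{eq:count} turns \eqref{eq:box} into (1) and (2).
\end{proof}

Such codes are atypical. Take any fixed number $l$ of weights with
$n\le\bA_i\le n^{3/2}$. By Proposition~\ref{pr:moments} and the method of
moments, their variables $\xi_j$ tend to independent standard Gaussians. If
$\Ev_0$ occurs and $\omega(C)\le1+1/n$, then all of them are at most
$n^{-1/4}$, which has limiting probability $2^{-l}$. As $l$ is arbitrary, the
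proportion of codes with $\omega(C)\le1+1/n$ tends to zero.

Our second bound shows that the exponential rate of Theorem~\ref{th:upper} has
the right order. Its test functions are those of the linear programming method
\cite{Delsarte,MRRW}. One of them excludes a small dual distance, and the
other excludes a large one.

\begin{theorem}\label{th:lower}
Under \eqref{eq:range}, every $[n,k]$ linear code $C$ has
$\omega(C)>1+q^{-k/2}$.
\end{theorem}

\begin{proof}
Suppose that $\omega(C)\le1+\eta$ with $\eta:=K^{-1/2}$. Then every real
radial function $\phi$ that is nonnegative outside $\vt0$ satisfies
\begin{equation}\label{eq:test}
\frac1K\sum_{\vt x\in C}\phi(\vt x)\le\frac{\phi(\vt0)}K
+\frac{1+\eta}{q^n}\sum_{\vt x\ne\vt0}\phi(\vt x).
\end{equation}
Let $d$ be the minimum distance of $C^\perp$ and $r:=\lfloor d/2\rfloor$. Put
$\ell_s(\vt x):=\sum_{\wt(\vt u)\le s}\chi(\vt u\cdot\vt x)$, a real radial
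function. Both $\ell_s(\vt0)$ and the mean of $\ell_s^2$ over $\F_q^n$ equal
the size $b_s$ of a ball of radius $s$.

Take $\phi=\ell_{r+1}^2$. The left side of \eqref{eq:test} counts the pairs
$(\vt u,\vt u')$ of vectors of weight at most $r+1$ with
$\vt u-\vt u'\in C^\perp$. There are $b_{r+1}$ pairs with $\vt u=\vt u'$, and
splitting a dual codeword of weight $d$ gives $\binom dr\ge2^r$ others. Hence
\begin{equation}\label{eq:first}
2^r\le b_{r+1}^2/K+\eta b_{r+1}.
\end{equation}
This is impossible if $b_{r+1}\le K^{1/3}$. Therefore $r+1\ge\alpha n$, by the
entropy bound for balls.

Now take $\phi(\vt x)=(\wt(\vt x)-1)\ell_{r-1}(\vt x)^2$. It is a combination
of characters $\chi(\vt u\cdot\vt x)$ with $\wt(\vt u)\le2r-1<d$. So its mean
over $C$ equals its mean $\mu$ over $\F_q^n$, and $\mu\le nb_{r-1}$. As
$\phi(\vt0)=-b_{r-1}^2$, \eqref{eq:test} gives
\[
\eta\,nb_{r-1}\ge\eta\mu\ge b_{r-1}^2\Big(\frac1K-\frac2{q^n}\Big)
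\ge\frac{b_{r-1}^2}{2K}.
\]
Thus $b_{r+1}\le(qn)^2b_{r-1}\le2q^2n^3K^{1/2}$. Then \eqref{eq:first} yields
$2^r\le4q^4n^6+2q^2n^3$, which contradicts $r+1\ge\alpha n$.
\end{proof}

\section{Universal Packing by White Codes}\label{sec:packing}

Let us say that $C$ \emph{packs} a set $B\subseteq\F_q^n$ if, for some
monomial map $f$, the sets $\vt c+f(B)$ with $\vt c\in C$ are pairwise
disjoint. Yang \cite[Proposition~2.2]{Yang} proved that if $C$ satisfies
\eqref{eq:classical}, $\vt0\in S$, and $|S|<Q/(2n)$, then $C$ packs a subset
of $S$ that contains $\vt0$ and has more than $|S|(1-2n|S|/Q)$ elements. The
next theorem finds the best coefficient in place of $2n$.

\begin{theorem}\label{th:packing}
Assume \eqref{eq:range}.
\begin{enumerate}
\item[(1)] For every $S\subseteq\F_q^n$ containing $\vt0$, the code of
Theorem~\ref{th:upper} packs a set $B$ with $\vt0\in B\subseteq S$ and
\[
|B|\ge|S|\Big(1-\frac{1+e^{-\kappa n/3}}2\cdot\frac{|S|}Q\Big).
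\]
\item[(2)] Fix $\lambda>0$. For every $[n,k]$ linear code $C$ there is a set
$S\ni\vt0$ of size $(\lambda+o(1))Q$ such that every $B\subseteq S$ packed by
$C$ has $|B|\le(1-\lambda/2+\lambda^2/6+o(1))|S|$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) We average over monomial maps, as in \cite{Yang}. By
\eqref{eq:universal}, for some $f$ at most $\omega(C)\binom{|S|}2/Q$ unordered
pairs of distinct points of $S$ are sent into a common coset of $C$. Keep one
point of $S$ for each coset met by $f(S)$, keeping $\vt0$ for $C$ itself. A
coset that receives $j$ points causes a loss of $j-1\le\binom j2$ points.

(2) Let $S$ consist of $\vt0$ and $N:=\lfloor\lambda Q\rfloor$ independent
uniform vectors. The expected number of coincidences is $O(N^2q^{-n})=o(N)$,
so $|S|=(1+o(1))N$ with probability $1-o(1)$. For fixed $f$, the number of
cosets met by $f(S)$ has mean $(1-e^{-\lambda}+o(1))Q$, and it changes by at
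most one when one vector is changed. By the bounded differences inequality
\cite{McDiarmid}, it exceeds its mean by $Q^{2/3}$ with probability at most
$\exp(-2Q^{1/3}/\lambda)$. There are at most $(qn)^n$ monomial maps, so some
$S$ of the stated size obeys this bound for all $f$. The points of $f(B)$ must
lie in distinct cosets, and $(1-e^{-\lambda})/\lambda\le1-\lambda/2+\lambda^2/6$.
\end{proof}

The same code meets the random-coding union bound of \cite{PPV}, up to a
factor $1+e^{-\Omega(n)}$, on all additive channels with radial noise at once.
These include every $q$-ary symmetric channel.

\begin{corollary}
Assume \eqref{eq:range}, and let $C$ be the code of Theorem~\ref{th:upper}.
Let $p$ be any radial probability distribution on $\F_q^n$, and let $R(\vt z)$
be the number of $\vt z'\ne\vt z$ with $p(\vt z')\ge p(\vt z)$. Under additive
noise with law $p$, maximum-likelihood decoding of $C$ fails with probability
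at most
\[
(1+e^{-\kappa n/3})\sum_{\vt z}p(\vt z)\min\{1,R(\vt z)/Q\}.
\]
\end{corollary}

\begin{proof}
Count ties as errors. All monomial images of $C$ have the same error
probability, so we may use a random image. Given the noise $\vt z$, an error
requires one of $R(\vt z)$ nonzero vectors $\vt z-\vt z'$ to be a codeword.
Now apply \eqref{eq:universal}.
\end{proof}

We close this section by returning to entropy distance. Let $D_q(n,h)$ be the
largest size of a linear code with length $n$ and entropy distance at least
$h$.

\begin{corollary}
There is $c=c(q,\eps)>0$ such that $D_q(n,h)\ge cnq^{n-h}$ for large $n$ and
$\eps n\le h\le(1-\eps)n$.
\end{corollary}

\begin{proof}
Use Theorem~\ref{th:upper} with $\eps/2$ and
$k=\lfloor n-h+\log_q(\kappa n)\rfloor$. By part (1), the weight $i$ of a
nonzero codeword has $v_i>\kappa nQ\ge q^h$.
\end{proof}

This exceeds the Gilbert-type bound of \cite[Theorem~3.9]{Yang} by a factor of
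order $n$. For Hamming distance that gain is already known
\cite{YuanZhu,Saglam}. Theorem~\ref{th:upper} shows that it can be had with a
relative excess of at most $e^{-\kappa n/3}$ at every other weight.

\section{Conclusion}\label{sec:conclusion}

For a fixed field and rates bounded away from $0$ and $1$, we showed that the
best factor in \eqref{eq:classical} is $1+e^{-\Theta(n)}$
(Theorems~\ref{th:upper} and~\ref{th:lower}), and that the best constant for
universal packing is $1/2$ (Theorem~\ref{th:packing}).

The constant in the exponent is not determined, and our $\kappa$ is very
small. The proof gives no efficient construction, and it does not cover rates
tending to $0$ or $1$. It also does not give the corresponding statement for
the input-output weight distribution of a linear encoder, where the same plan
would have to control order $n^2$ counts.

\appendix

\section{Lemmas}

Both lemmas assume \eqref{eq:range}.

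\begin{lemma}\label{le:sphere}
Let $\sigma_i$ be the indicator function of the vectors of weight $i$. If $i$
is scarce and $\vt u\notin\Sigma$, then $|\hat\sigma_i(\vt u)|\le K^{-3\gamma}$.
\end{lemma}

\begin{proof}
We have $\hat\sigma_i(\vt u)=\bA_i\,\E\chi(\vt u\cdot\vt x)$ with $\vt x$
uniform of weight $i$. If $v_i\le Q^{1/2}$, then
$\bA_i\le Q^{-1/2}\le K^{-3\gamma}$ and we are done. Otherwise
\eqref{eq:entropy} shows that $p:=i/n$ and $\wt(\vt u)/n$ are both at least
$\alpha$, and for $q=2$ both at most $1-\alpha$. The support of $\vt x$ is
obtained by selecting each coordinate independently with probability $p$ and
conditioning on size $i$, an event of probability at least $1/(n+1)$.

Let $q\ge3$. Given the support of $\vt x$, each coordinate common to the two
supports contributes a factor $-1/(q-1)$. So
$|\E\chi(\vt u\cdot\vt x)|\le(n+1)(1-p/2)^{\wt(\vt u)}$.

Let $q=2$. Fix at least $\alpha n$ disjoint pairs of coordinates, on each of
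which $\vt u$ takes both values. Swapping the entries of the first pair on
which $\vt x$ takes both values is a sign-reversing involution. So only the
$\vt x$ that are constant on every pair contribute, and
$|\E\chi(\vt u\cdot\vt x)|\le(n+1)(1-2p(1-p))^{\alpha n}$.

Both bounds are at most $(n+1)e^{-\alpha^2n/2}\le(n+1)K^{-5\gamma}$, and
$\bA_i\le K^\gamma$.
\end{proof}

For a subspace $U\subseteq\F_q^t$ of dimension $\rho$, let $U^{(n)}$ be the
set of $t\times n$ matrices with all columns in $U$. Writing
$\vt x_1,\dots,\vt x_t$ for the rows of such a matrix, define
\[
T_\phi(U):=Q^{-\rho}\sum_{U^{(n)}}\prod_{i=1}^t\phi(\vt x_i).
\]
We call $U$ \emph{split} if it is spanned by vectors with pairwise disjoint
supports. The next lemma is the core of Proposition~\ref{pr:moments}. A cubic
Fourier sum like the one in (c) is used in \cite{Saglam} to bound single
linear dependencies. Here any number of dependencies must be handled, together
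with cancellation.

\begin{lemma}\label{le:subspaces}
Let $1\le t\le\gamma^2k/32$. Suppose that $\phi:\F_q^n\to\mathbb C$ and
$w:\F_q^n\to(0,1]$ satisfy
\begin{enumerate}
\item[(a)] $|\phi|^2\le w$ everywhere and $Q^{-1}\sum|\phi|^2/w\le t$,
\item[(b)] $|\hat\phi|\le K^{-\gamma}$ everywhere,
\item[(c)] $K^{-1}\sum|\hat w|^3\le K^{-\gamma}$.
\end{enumerate}
Then $\sum_{U\text{ not split}}|T_\phi(U)|\le2t^{t+1}K^{-\gamma^2/4}$.
\end{lemma}

\begin{proof}
By (a), $|\phi|\le1$ and $\|\phi\|^2\le t$. Fix $U$ of dimension $\rho$. For
$Y\subseteq\{1,\dots,t\}$, let $r(Y)$ be the dimension of the projection of
$U$ on $Y$. This is the rank function of a matroid whose bases are the
information sets of $U$. The rows indexed by an information set parametrize
$U^{(n)}$.

\emph{Step 1: two information sets.}
We use two theorems of Edmonds \cite{Edmonds1,Edmonds2} on a matroid with
ground set $E$ and rank function $r$. The set $E$ is a union of two bases if
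$|Y|\le2r(Y)$ for all $Y\subseteq E$. There are two disjoint bases if
$|E\setminus Y|\ge2(r(E)-r(Y))$ for all $Y\subseteq E$.

Choose $F\subseteq\{1,\dots,t\}$ to maximize $|F|-2r(F)$. Comparing $F$ with
its subsets shows that the projection of $U$ on $F$ has disjoint information
sets $F_1,F_2$. Let $U'\subseteq\F_q^{F^c}$ consist of the vectors of $U$ that
vanish on $F$. It has dimension $\rho':=\rho-r(F)$ and rank function
$Y\mapsto r(F\cup Y)-r(F)$. Comparing $F$ with its supersets shows that $U'$
has information sets $Y_1,Y_2$ with $Y_1\cup Y_2=F^c$. Then
$B_1:=F_1\cup Y_1$ and $B_2:=F_2\cup Y_2$ are information sets of $U$. Put
\[
d:=|B_1\cap B_2|=|Y_1\cap Y_2|.
\]

\emph{Step 2: a bound for large $d$.}
Fix the rows in $F$. The other rows run over a coset of $U'^{(n)}$. The space
$U'^\perp$ has dimension $|F^c|-\rho'=\rho'-d$. Inserting the inversion
formula \eqref{eq:fourier} and summing over the coset gives
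\[
\Big|Q^{-\rho'}\sum\prod_{i\in F^c}\phi(\vt x_i)\Big|
\le K^{-(\rho'-d)}\sum_{(U'^\perp)^{(n)}}\prod_{i\in F^c}|\hat\phi(\vt u_i)|.
\]
The sets $F^c\setminus Y_1$ and $F^c\setminus Y_2$ are disjoint information
sets of $U'^\perp$. Apply the Cauchy-Schwarz inequality to their two products,
and (b) to the remaining $d$ factors. The right side is then at most
$t^{\rho'}K^{-\gamma d}$. In the same way, using $F_1$, $F_2$, and
$|\phi|\le1$, the sum over the rows in $F$, divided by $Q^{r(F)}$, contributes
at most $t^{r(F)}$. Hence
\begin{equation}\label{eq:bound1}
|T_\phi(U)|\le t^\rho K^{-\gamma d}.
\end{equation}

\emph{Step 3: a bound for small $d$.}
For $i\notin B_1$ write $\vt x_i=\sum_{j\in B_1}R_{ij}\vt x_j$. Let $s\ge0$ be
the largest integer for which there are $J_0\subseteq B_1^c$ and disjoint
$J_1,J_2\subseteq B_1$, all of size $s$, such that the submatrices
$\vt R_1:=\vt R_{J_0,J_1}$ and $\vt R_2:=\vt R_{J_0,J_2}$ are invertible. If
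$s=0$, then each row of $\vt R$ has at most one nonzero entry, so $U$ is split.

Since $|\phi|^2\le w\le1$, we have $\prod_i|\phi(\vt x_i)|\le f_1f_2$, where
\[
f_1:=\prod_{i\in B_1}|\phi(\vt x_i)|\prod_{i\in J_0}w(\vt x_i)^{1/2},\qquad
f_2:=\prod_{i\in B_2\setminus B_1}\frac{|\phi(\vt x_i)|}{w(\vt x_i)^{1/2}}.
\]
Parametrizing by $B_2$, we get $Q^{-\rho}\sum f_2^2\le t^{\rho}K^d$ from (a).
For $f_1^2$, parametrize by $B_1$, use $|\phi|^2\le w$ on $J_1\cup J_2$, and
sum first over these $2s$ rows. For some $\vt y$ determined by the other rows,
this inner sum is
\[
Q^{-2s}\sum_{\vt x',\vt x''\in\F_q^{s\times n}}
w^{\otimes s}(\vt x')\,w^{\otimes s}(\vt x'')\,
w^{\otimes s}(\vt R_1\vt x'+\vt R_2\vt x''+\vt y),
\]
where $w^{\otimes s}$ is the product of $w$ over the rows. Expanding the last
factor by \eqref{eq:fourier} bounds it by
\[
K^{-s}\sum_{\vt u\in\F_q^{s\times n}}
|\hat w^{\otimes s}(\vt u)|\,
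|\hat w^{\otimes s}(-\vt R_1^{\mathsf T}\vt u)|\,
|\hat w^{\otimes s}(-\vt R_2^{\mathsf T}\vt u)|\le K^{-\gamma s},
\]
by H\"older's inequality, the invertibility of $\vt R_1$ and $\vt R_2$, and
(c). So $Q^{-\rho}\sum f_1^2\le t^\rho K^{-\gamma s}$, and the Cauchy-Schwarz
inequality gives
\begin{equation}\label{eq:bound2}
|T_\phi(U)|\le t^\rho K^{(d-\gamma s)/2}.
\end{equation}
Use \eqref{eq:bound1} if $d\ge\gamma s/2$, and \eqref{eq:bound2} otherwise. In
both cases
\begin{equation}\label{eq:bound3}
|T_\phi(U)|\le t^\rho K^{-\gamma^2s/2}.
\end{equation}

\emph{Step 4: counting.}
Take a row of $\vt R$ outside $J_0$. For $l=1,2$, subtract from it the
combination of the rows in $J_0$ that makes it vanish on $J_l$, and call the
result $\vt r_l$. Suppose that both $\vt r_1$ and $\vt r_2$ have at least two
nonzero entries outside $J_1\cup J_2$. Then there are distinct columns
$j_1,j_2$ outside $J_1\cup J_2$ such that $\vt r_l$ is nonzero at $j_l$.
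Adding the row to $J_0$ and $j_l$ to $J_l$ contradicts the maximality of $s$.

Hence the row is the sum of a combination of the rows in $J_0$, a vector
supported on $J_1\cup J_2$, and a vector of weight at most one. This leaves at
most $q^{3s+1}t$ choices for it. There are at most $5^t$ choices for
$(B_1,J_0,J_1,J_2)$ and $q^{st}$ for the rows in $J_0$, and $B_1$ and $\vt R$
determine $U$. So the number of $U$ with given $\rho$ and $s\ge1$ is at most
\[
5^tq^{st}(q^{3s+1}t)^{t-\rho}\le q^{8st}t^{t-\rho}\le K^{\gamma^2s/4}t^{t-\rho}.
\]
Multiplying by \eqref{eq:bound3} and summing over $1\le\rho\le t$ and $s\ge1$
proves the lemma.
\end{proof}

\section{The Proofs of Results in Section~\ref{sec:def}}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{pr:moments}]
Let $t$ be an integer with $1\le t\le\gamma^2k/32$, and let
$\theta\in\mathbb C^{m+1}$ satisfy $\sum_j|\theta_j|^2\le t/4$ and
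$|\theta_j|\le\sqrt{\lambda_j}/2$. We first show that
\begin{equation}\label{eq:linear}
\Big|\E\Big(\sum_j\theta_j\xi_j\Big)^t-\E\Big(\sum_j\theta_jZ_j\Big)^t\Big|
\le t^tK^{-\gamma^2/5}.
\end{equation}
Put $\phi:=\sum_j\theta_j\phi_j$. Then $|\phi|\le1/2$, $\|\phi\|^2\le t/4$,
and $\sum_j\theta_j\xi_j=X(\phi^\circ)$.

We expand the moment over subspaces, as is done for the parity-check ensemble
in \cite{LinialMosheiff}. If a $t\times k$ matrix $\vt A$ has column space $U$
of dimension $\rho$, then $\vt A\vt G$ is uniform on $U^{(n)}$. The number of
such $\vt A$ is $K^\rho\nu_\rho$, where
$\nu_\rho:=\prod_{0\le j<\rho}(1-q^{j-k})\in[1-q^{t-k},1]$. Therefore
\begin{equation}\label{eq:expand}
\E X(\phi^\circ)^t=\sum_{U\subseteq\F_q^t}\nu_{\dim U}\,T_{\phi^\circ}(U).
\end{equation}

Let us check that Lemma~\ref{le:subspaces} applies to $\phi^\circ$. Let
$\Omega$ be the set of vectors of scarce weight. The Fourier transforms of
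$\phi$ and $1_\Omega$ are bounded by $nK^\gamma$ everywhere, and by
$nK^{-3\gamma}$ outside $\Sigma$ (Lemma~\ref{le:sphere}). This gives (b), and
also
\begin{equation}\label{eq:filter}
|\phi-\phi^\circ|\le|\Sigma|\,nK^{\gamma-1}\le K^{-7/8},\qquad
\|\phi-\phi^\circ\|\le K^{-3/8}.
\end{equation}
Let $w:=1$ on $\Omega$ and $w:=K^{-7/10}$ elsewhere. As $\phi$ vanishes
outside $\Omega$, \eqref{eq:filter} gives $|\phi^\circ|^2\le w$. Since
$\|\phi^\circ\|\le\|\phi\|$, we also have
$Q^{-1}\sum|\phi^\circ|^2/w\le t/4+K^{-1/20}\le t$, so (a) holds. For (c), we
treat $\vt0$, the rest of $\Sigma$, and the complement of $\Sigma$ separately,
using $\|1_\Omega\|^2\le nK^\gamma$ for the last part:
\[
\frac1K\sum|\hat w|^3\le\frac{(nK^\gamma+K^{3/10})^3}K
+\frac{|\Sigma|(nK^\gamma)^3}K+nK^{-3\gamma}\cdot nK^\gamma\le K^{-\gamma}.
\]
So the subspaces that are not split contribute at most
$2t^{t+1}K^{-\gamma^2/4}$ to \eqref{eq:expand}.

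A split subspace is specified by its zero coordinates, a partition of the
other coordinates into blocks, and one of $(q-1)^{b-1}$ lines of full support
for each block of size $b$. As $\phi^\circ$ is radial, a zero coordinate
contributes a factor $\phi^\circ(\vt0)$ to $T_{\phi^\circ}(U)$, and a block
contributes $Q^{-1}\sum(\phi^\circ)^b$. The latter is zero for $b=1$, because
$\vt0\in\Sigma$. Regard the zero coordinates as the blocks of size one. Apart
from the factors $\nu_{\dim U}$, the split subspaces then contribute
\[
\sum_\pi\prod_{B\in\pi}\mu^\circ_{|B|},\qquad
\mu^\circ_1:=\phi^\circ(\vt0),\qquad
\mu^\circ_b:=\frac{(q-1)^{b-1}}Q\sum_{\vt x}\phi^\circ(\vt x)^b\quad(b\ge2),
\]
where $\pi$ runs over the partitions of $\{1,\dots,t\}$. On the other hand,
the moment-cumulant formula gives
$\E(\sum_j\theta_jZ_j)^t=\sum_\pi\prod_{B\in\pi}\mu_{|B|}$, with $\mu_1=0$ and
\[
\mu_b=\sum_j\theta_j^b\lambda_j^{1-b/2}
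=\frac{(q-1)^{b-1}}Q\sum_{\vt x}\phi(\vt x)^b\qquad(b\ge2).
\]
Both $|\mu_b|$ and $|\mu_b^\circ|$ are at most $q^bt$. For $b\ge2$ we have
$|\phi^b-(\phi^\circ)^b|\le b\,|\phi-\phi^\circ|(|\phi|+|\phi^\circ|)$, so
\eqref{eq:filter} and the Cauchy-Schwarz inequality give
$|\mu_b-\mu_b^\circ|\le q^btK^{-3/8}$. This holds for $b=1$ too, as
$\phi(\vt0)=0$. Building a partition one element at a time shows that
$\sum_\pi t^{|\pi|}\le(2t)^t$. Since $q^{t-k}\le K^{-3/8}$, the split part of
\eqref{eq:expand} differs from $\E(\sum_j\theta_jZ_j)^t$ by at most
$(t+1)(2qt)^tK^{-3/8}$. As $(2q)^t\le K^{\gamma^2/16}$, \eqref{eq:linear}
follows.

Now let $\beta$ be a multi-index of total degree $t$, and put
$R:=2\sqrt{1+t/\lambda_*}$. The difference in \eqref{eq:linear} is a
polynomial in $\theta$, and \eqref{eq:linear} holds on the torus
$|\theta_j|=\sqrt{\beta_j}/R$. Cauchy's estimate for the coefficient of
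$\theta^\beta$ gives, with $0^0=1$,
\[
\frac{t!}{\beta!}\,|\E\xi^\beta-\E Z^\beta|\;R^{-t}\prod_j\beta_j^{\beta_j/2}
\le t^tK^{-\gamma^2/5}.
\]
Since $t!\ge(t/e)^t$ and $\prod_j\beta_j^{\beta_j}\ge\beta!$, we get
$|\E\xi^\beta-\E Z^\beta|\le K^{-\gamma^2/5}(eR)^t\sqrt{\beta!}$. The factor
$(eR)^t$ increases with $t$, so summing over the monomials of $P$ finishes the
proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:box}]
We use a test function $P^2(1-W)$. A square times a factor that changes sign
is a standard device (see e.g., \cite{MRRW,Tietavainen}). Here $P$ is obtained
by truncating a product of $m+1$ functions in \emph{total} degree, which keeps
its degree linear in $M$. Implied constants depend only on $L$, and $\Lambda$
is chosen last.

\emph{Step 1: preliminaries.}
Let $N$ be Poisson with mean $\lambda$. The Charlier polynomials $\pi_a$,
written in the variable $z=(N-\lambda)/\sqrt\lambda$, form an orthonormal
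basis for its law and satisfy
\begin{equation}\label{eq:charlier}
\sqrt{a+1}\,\pi_{a+1}=\Big(z-\frac a{\sqrt\lambda}\Big)\pi_a-\sqrt a\,\pi_{a-1},
\qquad
\E[g(N)\pi_a]=\frac{\lambda^{a/2}}{\sqrt{a!}}\,\E[\Delta^ag(N)]
\end{equation}
for bounded $g$, where $\Delta g(x)=g(x+1)-g(x)$
\cite[Section~2.81]{Szego}, \cite[Chapter~18]{LastPenrose}. From
$e^y-1-y\le y^2e^{|y|}$ we get
\begin{equation}\label{eq:mgf}
\E e^{s|Z_j|}\le2\exp\big(s^2e^{s/\sqrt{\lambda_j}}\big)\qquad(s\ge0).
\end{equation}
From $(a+b)!\le2^{a+b}a!\,b!$ we get
\begin{equation}\label{eq:product}
\|P_1P_2\|_*\le2^{(\deg P_1+\deg P_2)/2}\|P_1\|_*\|P_2\|_* .
\end{equation}

\emph{Step 2: the polynomial $P$.}
Fix a nonzero real $C^2$ function $g$ supported in $[-4,-2]$. Regard
\[
g_0:=e^{\lambda_0/2}\,1\{N_0=0\},\qquad
g_j:=g(Z_j)\big/\sqrt{\E g(Z_j)^2}\quad(1\le j\le m)
\]
as functions of $N_0,\dots,N_m$. Each has mean square one. By the central
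limit theorem, the denominators are bounded below for large $M$. Write
$g_j=\sum_ac_{j,a}\pi_{j,a}$, where the $\pi_{j,a}$ belong to the mean
$\lambda_j$. Let $\delta_0,\dots,\delta_m$ be independent with
$\Pr\{\delta_j=a\}=c_{j,a}^2$.

By \eqref{eq:charlier}, $\delta_0$ is Poisson with mean $\lambda_0\le M$. For
$j\ge1$, \eqref{eq:charlier} and Parseval's identity for $\Delta^2g_j$ give
\[
\E\,\delta_j(\delta_j-1)=\lambda_j^2\,\E(\Delta^2g_j)^2
\le\frac{\sup|g''|^2}{\E g(Z_j)^2}=O(1).
\]
So $\sum_j\delta_j$ has mean and variance $O(M)$. By Chebyshev's inequality,
there is an integer $D=O(M)$ with $\Pr\{\sum_j\delta_j>D\}\le1/(100M)$. Put
\[
\Psi:=\prod_{j=0}^mg_j,\qquad
P(z):=\sum_{\beta_0+\dots+\beta_m\le D}\;
\prod_{j=0}^mc_{j,\beta_j}\pi_{j,\beta_j}(z_j).
\]
By orthonormality,
\begin{equation}\label{eq:trunc}
\E(\Psi-P(Z))^2=1-\E P(Z)^2\le\frac1{100M}.
\end{equation}

The recurrence in \eqref{eq:charlier} gives
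$\|\pi_{a+1}\|_*\le(1+\sqrt{a/\lambda})\|\pi_a\|_*+\|\pi_{a-1}\|_*$. Hence
$\|\pi_{j,a}\|_*\le(2+\sqrt{D/\lambda_j})^a\le e^{O(a)}$ for $a\le D$. The
norm $\|\cdot\|_*$ is multiplicative for polynomials in disjoint variables,
and the sum defining $P$ has at most $2^{D+m+1}$ terms. So $\|P\|_*\le e^{O(M)}$,
and by \eqref{eq:product} the same holds for $P^2$ and $P^4$. Taking
$s=\sqrt b$ in \eqref{eq:mgf} gives $\E|Z_j|^b\le e^{O(b)}\sqrt{b!}$ for
$1\le b\le4D$. Together with \eqref{eq:hyp}, for $\Lambda M\ge4D$, this yields
\begin{equation}\label{eq:fourth}
\E P(Z)^4\le e^{O(M)},\qquad \E P(\xi)^4\le e^{O(M)}.
\end{equation}

\emph{Step 3: the function $W$.}
Let $\Phi$ be the probability density on $\mathbb R$ proportional to
$(\sin(\sqrt My)/y)^4$. Its Fourier transform is supported in
$[-4\sqrt M,4\sqrt M]$. Define $W(z):=\sum_{j=0}^mW_j(z_j)$, where
\[
W_0(y):=1-\frac1{2\pi}\int_{-\pi}^{\pi}e^{\ii s(\lambda_0+\sqrt{\lambda_0}y)}\,ds,
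\qquad
W_j:=2\big(1-1_{[-5,-1]}*\Phi\big)\quad(j\ge1).
\]
All these functions take values in $[0,2]$. When $\lambda_0+\sqrt{\lambda_0}y$
is an integer, $W_0(y)$ is $0$ if that integer is zero and $1$ otherwise. For
$j\ge1$, we have $W_j\ge1$ outside $[-5,-1]$ because $\Phi$ is even, and
$W_j=O(M^{-3/2})$ on $[-4,-2]$. Thus $W\le4M$ everywhere, and
$W(Z)=O(M^{-1/2})$ whenever $\Psi\ne0$. Using
$P^2\le2\Psi^2+2(\Psi-P)^2$ and \eqref{eq:trunc}, we obtain
\begin{equation}\label{eq:model}
\E\big[P(Z)^2(1-W(Z))\big]\ge1-\frac1{100M}-O(M^{-1/2})-\frac8{100}\ge\frac34 .
\end{equation}

\emph{Step 4: transfer to $\xi$.}
Each $W_j(y)$ is an integral of $e^{\ii\tau y}$ against a complex measure on
$|\tau|\le4\sqrt M$ with total variation $O(\sqrt M)$. Fix such a $\tau$, an
index $j$, and an even integer $a$. For real $z$, Taylor's theorem gives
$|P^2e^{\ii\tau z_j}-P_1|\le P_2$, where
\[
P_1:=P^2\sum_{b<a}\frac{(\ii\tau z_j)^b}{b!},\qquad
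P_2:=P^2\,\frac{(\tau z_j)^a}{a!}.
\]
By \eqref{eq:product} and $\sum_by^b/\sqrt{b!}\le\sqrt2\,e^{y^2}$,
\[
\|P_1\|_*+\|P_2\|_*\le2^D\|P^2\|_*\sum_{b\ge0}\frac{(\sqrt2|\tau|)^b}{\sqrt{b!}}
\le e^{O(M)}.
\]
By $|y|^a/a!\le2^{-a}e^{2|y|}$, the Cauchy-Schwarz inequality,
\eqref{eq:mgf}, and \eqref{eq:fourth}, we have $\E P_2(Z)\le2^{-a}e^{O(M)}$.
In both estimates the implied constants do not depend on $a$. If
$\Lambda M\ge2D+a$, then \eqref{eq:hyp} applies to $P_1$ and $P_2$, so
\[
\big|\E[P(\xi)^2e^{\ii\tau\xi_j}]-\E[P(Z)^2e^{\ii\tau Z_j}]\big|
\le(2^{-a}+e^{-\Lambda M})e^{O(M)}.
\]
Choose first $a=O(M)$ and then $\Lambda$ so large that this is at most
$e^{-M}$. Integrating over $\tau$ and summing over $j$, we deduce from
\eqref{eq:model} that
\[
\E\big[P(\xi)^2(1-W(\xi))\big]\ge\frac34-O(M^{3/2}e^{-M})\ge\frac12 .
\]

Since $W\ge0$, the event $\Ev^c$ contributes at most
$(\E P(\xi)^4\Pr(\Ev^c))^{1/2}$ to the left side. By \eqref{eq:fourth}, this
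is at most $1/4$ if $\Lambda$ is large enough. Hence, with positive
probability, $\Ev$ occurs and $W(\xi)<1$. On $\Ev$, a violation of any
condition in \eqref{eq:box} would give $W(\xi)\ge1$. This proves the
proposition.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Gallager}
R.~G. Gallager, \emph{Low-Density Parity-Check Codes}. Cambridge, MA: MIT
Press, 1963.

\bibitem{BargForney}
A.~Barg and G.~D. Forney, Jr., ``Random codes: Minimum distances and error
exponents,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~9, 2002.

\bibitem{Yang}
S.~Yang, ``Entropy distance,'' arXiv:1303.0070, 2013.

\bibitem{KrasikovLitsyn}
I.~Krasikov and S.~Litsyn, ``On the accuracy of the binomial approximation to
the distance distribution of codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~41,
no.~5, 1995.

\bibitem{Bazzi}
L.~Bazzi, ``Weight distribution of cosets of small codes with good dual
properties,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~12, 2015.

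\bibitem{Hao}
J.~Hao, H.~Huang, G.~V. Livshyts, and K.~Tikhomirov, ``Distribution of the
minimum distance of random linear codes,'' \emph{IEEE Trans. Inf. Theory},
vol.~68, no.~10, 2022.

\bibitem{YuanZhu}
C.~Yuan and R.~Zhu, ``A $\Theta(n)$-multiplicative improvement of the
Gilbert-Varshamov bound for linear and quantum codes,'' arXiv:2611.16447, 2026.

\bibitem{Saglam}
M.~Saglam, ``Linear codes exceeding the Gilbert-Varshamov bound,''
arXiv:2612.08065, 2026.

\bibitem{JiangVardy}
T.~Jiang and A.~Vardy, ``Asymptotic improvement of the Gilbert-Varshamov bound
on the size of binary codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~8,
2004.

\bibitem{GaboritZemor}
P.~Gaborit and G.~Z\'emor, ``Asymptotic improvement of the Gilbert-Varshamov
bound for linear codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~9, 2008.

\bibitem{LinialMosheiff}
N.~Linial and J.~Mosheiff, ``On the weight distribution of random binary
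linear codes,'' \emph{Random Structures Algorithms}, vol.~56, no.~1, 2020.

\bibitem{ShulmanFeder}
N.~Shulman and M.~Feder, ``Random coding techniques for nonrandom codes,''
\emph{IEEE Trans. Inf. Theory}, vol.~45, no.~6, 1999.

\bibitem{Delsarte}
P.~Delsarte, ``An algebraic approach to the association schemes of coding
theory,'' \emph{Philips Res. Rep. Suppl.}, no.~10, 1973.

\bibitem{MRRW}
R.~J. McEliece, E.~R. Rodemich, H.~Rumsey, Jr., and L.~R. Welch, ``New upper
bounds on the rate of a code via the Delsarte-MacWilliams inequalities,''
\emph{IEEE Trans. Inf. Theory}, vol.~23, no.~2, 1977.

\bibitem{McDiarmid}
C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in
Combinatorics}. Cambridge University Press, 1989.

\bibitem{PPV}
Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Channel coding rate in the finite
blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~5, 2010.

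\bibitem{Edmonds1}
J.~Edmonds, ``Minimum partition of a matroid into independent subsets,''
\emph{J. Res. Nat. Bur. Standards}, vol.~69B, pp.~67--72, 1965.

\bibitem{Edmonds2}
J.~Edmonds, ``Lehman's switching game and a theorem of Tutte and
Nash-Williams,'' \emph{J. Res. Nat. Bur. Standards}, vol.~69B, pp.~73--77, 1965.

\bibitem{Tietavainen}
A.~Tiet\"av\"ainen, ``An upper bound on the covering radius as a function of
the dual distance,'' \emph{IEEE Trans. Inf. Theory}, vol.~36, no.~6, 1990.

\bibitem{Szego}
G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th~ed. Providence, RI: American
Mathematical Society, 1975.

\bibitem{LastPenrose}
G.~Last and M.~Penrose, \emph{Lectures on the Poisson Process}. Cambridge
University Press, 2018.

\end{thebibliography}

\end{document}
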